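# Learning Latent Geometry from Hyperlinks of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space generators for hypergraphs assign a hidden position to every node and every hyperlink, and they are valued for the geometry they reveal. Existing guarantees for the hyperbolic generator need hyperlinks large enough to be located individually. We show that the geometry can be learned even when the expected hyperlink size stays bounded. The latent space may be a smooth Riemannian manifold of unknown dimension at least two and unknown, variable curvature. The node popularities and the distribution of hyperlink embeddings are also unknown. We assume that the embeddings lie in a bounded region well within the injectivity radius, that popularities are comparable, that no node is far from all others, and that nodes and hyperlink embeddings both fill some region $U$.

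From $m$ hyperlinks on $n$ nodes, with $Cn\log n\le m\le n^3$, a polynomial-time estimator recovers the distances and popularities of the nodes in $U$ with error $O((n\log n/m)^{1/2-\varepsilon})$, for any $\varepsilon>0$. The space is recovered more accurately than its nodes. For $n^{1+c}\le m\le n^2$, we obtain the metric of $U$, and the curvature when it is constant, with error $O(m^{-1/2+\varepsilon})$. The exponents for node distances and curvature are minimax optimal. In contrast, for fixed $n$ the hyperlink distribution does not identify the curvature at all.

## 1 Introduction

A hyperlink records a group of entities that interact, such as the proteins of a complex or the diagnoses of a patient. The Hyperbolic Hypergraph Generator (Anonymous, 2027) explains such groups geometrically. Each hyperlink draws a hidden position in a hyperbolic plane and includes each node with a probability that increases with the node's popularity and decreases with its distance from that position. The fitted curvature and embeddings are then read as properties of the underlying system.

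That reading requires the hyperlinks to determine the geometry, and the available theory does not show that they do. Theorem 1 of Anonymous (2027) identifies curvature from the unobserved matrix of conditional inclusion probabilities, with popularities held fixed and under a holomorphic compatibility condition. Their Proposition E.2 assumes a quantitative form of identifiability, and gives consistency when hyperlinks have many more than $\log(mn)$ nodes. Both results take the latent space to be a hyperbolic plane. Many real hyperlinks, however, have only a few nodes. Their positions cannot be estimated, so each observation brings its own nuisance parameter, as in the problem of Neyman & Scott (1948).

In this work, we show that small hyperlinks nevertheless determine the geometry at nearly parametric rates, with no parametric model for the space. We combine many small hyperlinks into *virtual hyperlinks*. A virtual hyperlink is a reweighting of the data that behaves as if all hyperlinks had been drawn at a single latent position. Repeating the construction with the roles reversed gives *virtual nodes*, and with them the metric of the space.

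### 1.1 Related work

**Latent space models for hypergraphs.** Wu et al. (2025) estimate one embedding per hyperlink. Z. Li et al. (2026) treat these embeddings as random effects, and prove consistency for an inner-product model with a finite-dimensional family of embedding distributions under a likelihood separation condition. Fritz et al. (2025) estimate hyperbolic node positions in a different hypergraph model. For graphs, Lubold et al. (2023) and J. Li et al. (2026) estimate a constant curvature.

**Manifold reconstruction.** Fefferman et al. (2020, 2025) and Huang et al. (2025, 2026) recover manifold distances from noisy pairwise data. The last of these attains error $k^{-2/(D+5)}$, up to logarithms, in dimension $D$ at average degree $k$. It needs less smoothness than we do and allows an unknown link. In these works, every latent point is observed many times. Here each hyperlink position is observed only $O(1)$ times. We know of no earlier recovery guarantee for a nonparametric geometry in this setting. Lassas & Saksala (2019) recover a manifold from exact distance differences, which are what our virtual hyperlinks estimate.

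**Mixtures observed through few measurements.** Identification from three conditionally independent measurements goes back at least to Hu & Schennach (2008) and Allman et al. (2009). Chamberlain (2010) and Bonhomme (2012) study when an unknown mixing distribution destroys identification and when it can be eliminated. We borrow from Lasserre (2011) the idea of optimizing over sum-of-squares reweightings of a measure. Higher-order kernels and products of estimates from independent samples are standard bias reduction devices.

### 1.2 Contribution and organization of the paper

We make three contributions, the first two under Conditions 1–3 below.

1. We give a polynomial-time estimator of node distances and popularities on an unknown manifold from hyperlinks of bounded size. Its error exponent does not depend on the dimension.
2. We recover the metric, the dimension and any constant curvature of the space. For $n^{1+c}\le m\le n^2$, the error is nearly $m^{-1/2}$.
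3. We prove lower bounds that match the exponents for node distances and curvature, and show that curvature is not identified for fixed $n$.

Section 2 presents the model. Section 3 gives the estimator and its guarantees, and Section 4 concludes. All proofs are in Appendix A.

## 2 Generating hyperlinks from a latent manifold

### 2.1 Model and conditions

Let $M$ be a complete smooth Riemannian manifold of dimension $D$, with geodesic distance $d$ and closed balls $B(x,t)$. Node $i\in[n]$ has an embedding $z_i\in M$ and a popularity $\alpha_i\in\mathbb R$. A hyperlink $E\subseteq[n]$ is generated by

$$F\sim P,\qquad \mathbf 1_{\{i\in E\}}\mid\{F=f\}\overset{\rm ind}{\sim}\mathrm{Bernoulli}\big(\sigma(\alpha_i-d(f,z_i))\big),\tag{1}$$

where $\sigma$ is the logistic function. We observe $m$ independent copies of $E$. The hyperbolic generator is the case $M=\mathbb H_2^{-K}$. Fix $R>0$, $r\in(0,1/2)$ and $\Lambda\ge3$. For $U\subset M$, write $U_s=\{x:d(x,U)\le s\}$.

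**Condition 1 (Bounded smooth geometry).** *We have $2\le D\le\Lambda$. The nodes and the support of $P$ lie in a ball $B(o,R)$. The injectivity radius of $M$ is at least $6R$.*

The last requirement is automatic for simply connected manifolds of nonpositive curvature. We identify $X=B(o,2R)$ with a Euclidean ball through normal coordinates. By compactness, we can enlarge $\Lambda$ so that $d$ and the Euclidean distance agree on $X$ within a factor $\Lambda$, and each $\exp_x$, $x\in X$, is $\Lambda$-bi-Lipschitz on the ball of radius $4R$. Let $\Lambda_k$ bound the $C^k$ norm of $d^2$ on $X\times X$.

**Condition 2 (Bounded hyperlink size).** *Each $w_i=ne^{\alpha_i}$ lies in $[1/\Lambda,\Lambda]$.*

The expected hyperlink size is then at most $\Lambda$.

**Condition 3 (Overlap).** *There is a nonempty set $U$, with $U_{10r}\subset B(o,R)$, such that:*

- *$P(B(x,t))\ge t^\Lambda$ for all $x\in U_{10r}$ and $0<t\le r$;*
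- *$B(x,t)$ contains at least $t^\Lambda n$ nodes for all $x\in U_{10r}\cup\{z_1,\dots,z_n\}$ and $n^{-1/\Lambda}\le t\le r$.*

For example, Condition 3 holds with high probability, for large $\Lambda$, if the nodes are drawn from a density bounded below on $B(o,R)$ and $P$ has a density bounded below on $U_{11r}$. No smoothness of $P$ is required. The estimator is given $r,R,\Lambda$ and the bounds $\Lambda_k$, but not $M$, $D$, $P$ or $U$.

### 2.2 What the hyperlink distribution determines

Define

$$\lambda_i(f)=w_ie^{-d(f,z_i)},\qquad Q(df)=\prod_{i=1}^n\{1+\lambda_i(f)/n\}^{-1}P(df).$$

Then $e^{-\Lambda}P\le Q\le P$, and for every $e\subseteq[n]$,

$$\mathbb P(E=e)=n^{-|e|}\int\prod_{i\in e}\lambda_i\,dQ.\tag{2}$$

For fixed $n$, these numbers do not determine the geometry.

**Proposition 1 (Non-identifiability for fixed $n$).** *Consider a hyperbolic generator with distinct node embeddings, where the support of $P$ is compact with nonempty interior. For every $(K',\alpha',z')$ sufficiently close to $(K,\alpha,z)$, there is a distribution $P'$, with $P/2\le P'\le2P$, that gives exactly the same hyperlink distribution.*

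Any error bound must therefore contain a term that does not vanish as $m\to\infty$ with $n$ fixed.

Equation 2 does give access to mixed moments. For $\phi\in\mathbb R^n$, put $\lambda_\phi=n^{-1}\sum_i\phi(i)\lambda_i$. Given a batch of hyperlinks, let $\hat T(\phi_1,\dots,\phi_k)$ be the batch average of

$$\mathbf 1_{\{|E|=k\}}\sum_{\text{orderings }(i_1,\dots,i_k)\text{ of }E}\phi_1(i_1)\cdots\phi_k(i_k).$$

This estimates $\int\lambda_{\phi_1}\cdots\lambda_{\phi_k}dQ$. Taking $\phi_1=n\mathbf e_i$, a multiple of the $i$th basis vector, gives the factor $\lambda_i$.

## 3 Estimation and guarantees

Fix $\varepsilon\in(0,1/2)$ and define the node-level and space-level precisions

$$\delta=\sqrt{\frac{n\log n}{m}}+\frac1n,\qquad \Delta=\sqrt{\frac{\log n}{m}}+\frac1n+\delta^{1/\varepsilon}.$$

Let $\kappa_0=(\Lambda+1)(3\Lambda+8)$ and $\kappa=9\kappa_0+2\Lambda+6$. Let $N$ be the least even integer with $N\ge(\kappa+1)/\varepsilon^2$, and put $h=\Delta^{1/N}$ and $\tau=\Delta h^{-\kappa}$. We split the hyperlinks into $N+3$ batches of equal size. The constants $\eta_0$, $C_0$ and $C_1$ below are fixed in the proof.

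**Step 1: Clustering.** From the first two batches, Lemma A.3 produces *fine* clusters of nodes, of diameter at most $h^3$, and a bounded number $q$ of *coarse* clusters, of diameter at most $\eta_0$. Let $u_a$ be the average of $\lambda_i$ over fine cluster $a$. Let $\Psi:X\to\mathbb R^q$ list the corresponding averages over the coarse clusters.

**Step 2: Reweighting.** For a symmetric matrix $A$, define the measure $\nu_A=(\sum_{a,b}A_{ab}u_au_b)\,Q$. It is nonnegative when $A$ belongs to

$$\mathcal A=\Big\{A\succeq0:\ \sum_{a,b}|A_{ab}|\le h^{-2\Lambda-5}\Big\}.$$

Write $\nu(G)=\int G\,d\nu$. Using $\hat T$ on the third batch, we estimate $\nu_A(G)$ when $G=\lambda_i$ or $G$ is a polynomial of degree at most $N$ in $\Psi$. The estimate $\hat\nu_A(G)$ is linear in $A$. Compute

$$\tilde w_i=\max\{\hat\nu_A(\lambda_i):A\in\mathcal A,\ |\hat\nu_A(1)-1|\le\tau\}.$$

**Step 3: Virtual hyperlinks.** For $y\in(\Delta\mathbb Z)^q\cap[0,\Lambda]^q$, let $J(y)$ be the set of coarse clusters $b$ for which $y_b$ is at most $e^{-r}$ times the average of $\tilde w_i$ over $b$. Accept $y$ if there are $A_+,A_-\in\mathcal A$ such that, with $A=A_+-A_-$,

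$$\hat\nu_{A_\pm}(1)\le C_0,\qquad \hat\nu_{A_\pm}(|\Psi-y|^N)\le\tau,\qquad \big|\hat\nu_A((\Psi-y)^\gamma)-\mathbf 1_{\{\gamma=0\}}\big|\le\tau\tag{3}$$

for all multi-indices $\gamma$ supported on $J(y)$ with $|\gamma|<N$. This is a semidefinite program. Let $V$ be the set of accepted points. For $y\in V$, fix one solution and put $\nu_y=\nu_A$ and $\hat\lambda_{y,i}=\hat\nu_A(\lambda_i)$. We will show that $\nu_y$ acts as a point mass at some $f_y\in M$. Call $y$ and $i$ *separated* if $\hat\lambda_{y,i}\le e^{-r}\tilde w_i$.

**Step 4: Node parameters.** Maximizing over the $y$ separated from both $i$ and $j$, set

$$L_{ij}=\max_y\log(\hat\lambda_{y,i}/\hat\lambda_{y,j}),\qquad L'_{ij}=\max_y\log(\hat\lambda_{y,i}\hat\lambda_{y,j}).$$

Output $\hat d_{ij}=\tfrac12(L_{ij}+L_{ji})$ and $\hat\alpha_i=\tfrac12\max_j(L_{ij}+L'_{ij})-\log n$.

**Step 5: Virtual nodes.** Let $V_0$ be a maximal subset of $V$ with pairwise Euclidean distances at least $\eta_0$. Consider $y,y'\in V$ and a node $i_0$ separated from both. Let $I$ consist of $y$ and all $l\in V_0$ separated from $i_0$. Define the unknown function $\Theta$ and its empirical version by

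$$\Theta(z)=\big(e^{d(f_{y'},z)-d(f_l,z)}\big)_{l\in I},\qquad \hat\Theta(i)=\big(\hat\lambda_{l,i}/\hat\lambda_{y',i}\big)_{l\in I}.$$

A fine cluster $S$ is *admissible* if $|\hat\Theta(i)-\hat\Theta(i_0)|\le C_1h$ for all $i\in S$. For $|\gamma|<N$, list each $l\in I$ exactly $\gamma_l$ times, and pad the list with $y'$ to get $l_1,\dots,l_N$. Set

$$\hat\rho_S(\Theta^\gamma)=\frac1{|S|}\sum_{i\in S}\prod_{k=1}^N\hat\lambda^{(k)}_{l_k,i},$$

where $\hat\lambda^{(k)}$ is recomputed on batch $k+3$ with the same matrices $A$. Extend $\hat\rho_S$ linearly to polynomials. Accept a point $\theta\in(\Delta\mathbb Z)^I$ with $|\theta-\hat\Theta(i_0)|\le C_1h$ if there are coefficients $c_S$ on the admissible clusters such that

$$\sum_S|c_S|\le C_1,\qquad\Big|\sum_Sc_S\,\hat\rho_S((\Theta-\theta)^\gamma)-\mathbf 1_{\{\gamma=0\}}\Big|\le\tau/h\quad\text{for }|\gamma|<N.\tag{4}$$

Output as $\hat d(y,y')$ the largest $\log\theta_y$ over all $i_0$ and all accepted $\theta$, or zero if there is none.

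**Theoretical guarantees.** Our main result is the following.

**Theorem 1 (Recovery of the latent geometry).** *Assume Conditions 1–3 and fix $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\varepsilon,r,R,\Lambda$ and $\Lambda_{N+1}$, such that the following holds when $\delta\le c$. The estimator runs in time polynomial in $m$ and $n$, and reads only hyperlinks with between $2$ and $N+2$ nodes. With probability at least $1-1/n$:*

*(a) **Nodes.** Whenever $z_i,z_j\in U$,*
$$|\hat d_{ij}-d(z_i,z_j)|+|\hat\alpha_i-\alpha_i|\le C\delta^{1-\varepsilon}.$$

*(b) **Space.** There is a map $y\mapsto f_y$ from $V$ to $M$ such that every point of $U_{3r}$ is within $C\Delta^{1-\varepsilon}$ of some $f_y$. Whenever $f_y\in U_{3r}$ and $y'\in V$,*
$$|\hat d(y,y')-d(f_y,f_{y'})|\le C\Delta^{1-\varepsilon}.$$

*(c) **Dimension and curvature.** For each node $i$, one can also compute $\hat D_i$ and $\hat K_i$ in polynomial time. If $z_i\in U$, then $\hat D_i=D$. If, in addition, $M$ has constant sectional curvature $-K$, of any sign, on $B(z_i,r)$, then $|\hat K_i-K|\le C\Delta^{1-\varepsilon}$.*

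For $m\le n^3$, the error in (a) is $O((n\log n/m)^{1/2-\varepsilon})$. For $n^{1+c_0}\le m\le n^2$ and $\varepsilon$ small in terms of $c_0$, the errors in (b) and (c) are $O(m^{-1/2+\varepsilon})$.

Two facts drive the proof. First, $d(\cdot,z)$ has a conical tip at $z$. This lets us build weights that are localized to any order $N$, with coefficients of size $h^{-O(1)}$ whose exponent does not grow with $N$. Second, the weights are sums of squares, so the data can certify their localization without any knowledge of $M$.

In the hyperbolic plane, the theorem locates all nodes, including those outside $U$. It needs no compatibility or identifiability assumption.

**Corollary 1 (The hyperbolic generator).** *In the setting of Theorem 1, let $M=\mathbb H_2^{-K}$ with $K\in[1/\Lambda,\Lambda]$, and suppose one node is known to lie in $U$. One can compute $\hat K$, $\hat z_i$ and $\hat\alpha_i$ in polynomial time such that, with probability at least $1-1/n$, for some isometry $\Gamma$ of the hyperboloid,*

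$$|\hat K-K|\le C\Delta^{1-\varepsilon},\qquad\max_{i\in[n]}\big\{d(\Gamma\hat z_i,z_i)+|\hat\alpha_i-\alpha_i|\big\}\le C\delta^{1-\varepsilon}.$$

The exponents for node distances and curvature cannot be improved, even if $P$ and the popularities are known.

**Theorem 2 (Lower bounds).** *For suitable fixed $r,R,\Lambda,\Lambda_k$, there is $c>0$ such that the following holds for large $n$ and $m\ge n\log n$. For every estimator, each of the events*

$$\max_{z_i,z_j\in U}|\hat d_{ij}-d(z_i,z_j)|\ge c\sqrt{n\log n/m},\qquad |\hat K-K|\ge c/\sqrt m$$

*has probability at least $1/4$ under some hyperbolic generator satisfying Conditions 1–3.*

In particular, as $n\to\infty$, the condition $m/(n\log n)\to\infty$ is necessary and sufficient for uniformly consistent recovery of the node distances in $U$.

## 4 Conclusion

Under Conditions 1–3, hyperlinks of bounded size determine the latent geometry, although they do not determine their own positions. The dimension and curvature can be estimated instead of assumed, and the unknown embedding distribution costs only an arbitrarily small loss in the exponent.

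Several limitations remain. The constants and the degree of the polynomial running time are very large, and we report no experiments. The results do not cover $m=O(n)$, a growing radius $R$, or widely varying popularities. Proposition 1 shows that some error floor depending on $n$ is needed, but we do not claim that $1/n$ is the right one.

## A Proofs of theoretical results

Throughout, $c,C>0$ are constants as in Theorem 1 and may change from line to line. We take $\delta$, and hence $h$, sufficiently small, and write $o(1)$ for a quantity bounded by $Ch^{1/2}$. "With high probability" means with probability at least $1-n^{-p}$, where the constant $p$ can be chosen as large as we wish. Since $\delta^{1/\varepsilon}\le\Delta\le2\delta$ and $h^N=\Delta$, the choice of $N$ gives

$$\delta h^{-\kappa}\le h^2,\qquad \delta h^{-\kappa-1}\le\delta^{1-\varepsilon},\qquad\tau/h\le\Delta^{1-\varepsilon},\qquad\tau^{1/N}\le h^{1/2}.\tag{5}$$

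The function $d^2$ is smooth and comparable to $|x-z|^2$, and its gradient is $O(|x-z|)$. The chain rule therefore gives

$$|\partial^\gamma d(x,z)|+|\partial^\gamma e^{-d(x,z)}|\le C|x-z|^{1-|\gamma|},\qquad1\le|\gamma|\le N+1,\tag{6}$$

for derivatives in either variable or both. Define

$$\|G\|_x=\sup_X|G|+\|G\|_{C^{N+1}(B(x,r/4))}.$$

By Equation 6, $\|e^{\pm d(\cdot,z)}\|_x\le C$ when $d(x,z)\ge r/2$. A map $\Psi$ is *co-Lipschitz* if $|\Psi(x)-\Psi(x')|\ge c\,d(x,x')$ for all $x,x'\in X$.

### A.1 Moments, trilateration and clustering

**Lemma A.1 (Moments).** *Let $k\le N+2$, and let $\phi_1,\dots,\phi_k$ be independent of the batch. With high probability, for every $i$,*

$$\Big|\hat T(\phi_1,\dots,\phi_k)-\int\prod_{l\ge1}\lambda_{\phi_l}dQ\Big|\le C\Delta\prod_{l\ge1}\|\phi_l\|_\infty,$$

$$\Big|\hat T(n\mathbf e_i,\phi_2,\dots,\phi_k)-\int\lambda_i\prod_{l\ge2}\lambda_{\phi_l}dQ\Big|\le C\delta\prod_{l\ge2}\|\phi_l\|_\infty.$$

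*Proof.* Normalize $\|\phi_l\|_\infty=1$. By Equation 2, each expectation is the stated integral with the tuples having a repeated index removed. The bias is thus $O(1/n)$. In the first case, the summands are bounded by $k!$, and Hoeffding's inequality applies. In the second, they are bounded by $k!\,n$ and are nonzero with probability at most $\Lambda/n$. Bernstein's inequality gives a deviation of at most $C(\sqrt{n\log n/m}+n\log n/m)$. ∎

**Lemma A.2 (Trilateration).** *Let $B\subset X$ be a ball of radius $r$, let $z,z'\in X$, and put $\psi(x)=d(x,z')-d(x,z)$. Then $B$ contains balls $B_1,B_2$ of radius $c$ with*
$$\inf_{B_1}\psi-\sup_{B_2}\psi\ge c\,d(z,z').$$

*Proof.* Put $s=d(z,z')$. Choose a ball $B'\subset B$ of radius $r/6$ at distance at least $r/6$ from $z$ and $z'$. Then $\|\psi\|_{C^2(B')}\le Cs$. For small $s$, this follows from Equation 6 and the mean value theorem along the segment from $z$ to $z'$. Otherwise it is immediate. Let $B''$ be the concentric ball of half the radius, and let $g=\max_{B''}|\nabla\psi|$.

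We claim that $g\ge cs$. For $x\in B''$, the unit vectors at $x$ pointing to $z$ and to $z'$ differ by at most $g$. So $z'$ is within $Cg$ of the point at distance $d(x,z')$ along the geodesic from $x$ through $z$. That point is $\exp_z$ of a vector of length $|\psi(x)|\le4R$ parallel to $\log_zx$. Hence $\log_zz'$ is within $Cg$ of the line $\mathbb R\log_zx$. As $x$ ranges over $B''$, the vectors $\log_zx$ cover a ball of radius $c$ and have length at most $4R$. Since $D\ge2$, two of these lines meet at an angle of at least $c$. Therefore $s=|\log_zz'|\le Cg$.

Start at a point where $|\nabla\psi|=g$ and move a small constant distance along $\pm\nabla\psi$. By the $C^2$ bound, the two resulting values of $\psi$ differ by at least $cs$. Since $\psi$ is $Cs$-Lipschitz on $B'$, half of this gap persists on balls of radius $c$. ∎

For each $x\in X$, there is a ball of radius $r$ inside $U_{5r}$ at distance at least $3r$ from $x$. Indeed, one of two opposite points at distance $4r$ from a point of $U$ can serve as its center. We call it a *witness ball* for $x$.

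**Lemma A.3 (Clustering).** *Let $\delta^{1/\kappa_0}\le\eta\le c$. From two batches, one can compute in polynomial time disjoint sets of nodes with the following properties, with high probability. Each has diameter at most $\eta$ and at least $\eta^{\kappa_0}n$ members. Every ball $B(x,2\eta)$ with $x\in U_{10r}$ contains one of them.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$, and write $|v|_n^2=n^{-1}\sum_kv_k^2$. Put $G_{ij}=\langle\lambda_i,\lambda_j\rangle$ and $H=G^2/n$.

*Estimating the rows of $H$.* On the first batch, set $\hat G_{ij}=\hat T(n\mathbf e_i,n\mathbf e_j)$. Its mean is $G$ with the diagonal removed. Each hyperlink contributes a matrix of norm at most $n^2$, whose expected square has norm at most $Cn^3$. The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $n\times n$ matrices with $\|Y_j\|_{\rm op}\le b$ and $\|\sum\mathbb EY_j^2\|_{\rm op}\le v$ satisfy

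$$\mathbb P\Big(\Big\|\sum Y_j\Big\|_{\rm op}\ge t\Big)\le2n\,e^{-t^2/(2v+2bt/3)}.$$

It gives $\|\hat G-G\|_{\rm op}\le Cn\delta$.

Let $\tilde G$ be nearest to $\hat G$ in operator norm among matrices with entries in $[-\Lambda^2,\Lambda^2]$. Then $\|\tilde G-G\|_{\rm op}\le Cn\delta$. On the second batch, set $\hat H_{ik}=\hat T(n\mathbf e_i,\tilde G_{\cdot k})$. By Lemma A.1, $\hat H=G\tilde G/n+O(\delta)$ entrywise. Since the rows of $G$ have bounded entries, the rows of $\hat H$ satisfy $\max_i|\hat H_i-H_i|_n\le C\delta$.

*Distant nodes have distant rows.* Suppose $d(z_i,z_j)\ge\eta$, and put $\chi=\lambda_i-\lambda_j$. Apply Lemma A.2 to a ball centered in $U$. On one of the two resulting balls, $|\log(\lambda_i/\lambda_j)|\ge c\eta$, so $\|\chi\|^2\ge c\eta^2$.

Since $\|\chi\|^2=\langle\chi,\lambda_i\rangle-\langle\chi,\lambda_j\rangle$, some $l\in\{i,j\}$ has $|\langle\chi,\lambda_l\rangle|\ge c\eta^2$. The function $\lambda_k/w_k$ is Lipschitz in $z_k$, so the same bound, with a smaller $c$, holds for all $k$ with $d(z_k,z_l)\le c\eta^2$. By Condition 3, there are at least $c\eta^{2\Lambda}n$ such nodes. The positive operator $\mathcal T=n^{-1}\sum_k\lambda_k\otimes\lambda_k$ therefore satisfies $\langle\chi,\mathcal T\chi\rangle\ge c\eta^{2\Lambda+4}$. Since $H_{ik}=\langle\lambda_i,\mathcal T\lambda_k\rangle$, Jensen's inequality gives

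$$|H_i-H_j|_n^2=\langle\chi,\mathcal T^3\chi\rangle\ge\langle\chi,\mathcal T\chi\rangle^3/\|\chi\|^4\ge c\eta^{6\Lambda+12}.$$

*Forming the clusters.* Put $s=\eta^{3\Lambda+7}$, so that $C\delta\le s/4$. Choose a maximal set of rows of $\hat H$ with pairwise distances at least $s$, and assign each node to the nearest chosen row. Nodes in the same class have $|H_i-H_j|_n\le3s$, so their distance is less than $\eta$. The row $H_i$ is Lipschitz in $(z_i,w_i)$, so there are at most $Cs^{-\Lambda-1}$ classes. Keep those with at least $\eta^{\kappa_0}n$ members. For $x\in U_{10r}$, the ball $B(x,\eta)$ contains at least $\eta^\Lambda n$ nodes. By the pigeonhole principle it meets a retained class, which then lies in $B(x,2\eta)$. ∎

We apply the lemma with $\eta=h^3$ and with $\eta=\eta_0$. Each $u_a$ equals $\lambda_\phi$ for some $\phi$ with $\|\phi\|_\infty\le h^{-3\kappa_0}$. Each coordinate of $\Psi$ equals $\lambda_\phi$ for some $\phi$ with $\|\phi\|_\infty\le C$. Lemma A.1 and a union bound over matrix entries give, simultaneously for all $A\in\mathcal A$, all $|\gamma|\le N$ and all $i$,

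$$|\hat\nu_A(\Psi^\gamma)-\nu_A(\Psi^\gamma)|\le Ch\tau,\qquad|\hat\nu_A(\lambda_i)-\nu_A(\lambda_i)|\le\delta h^{-\kappa}.\tag{7}$$

From now on, we work on the event where these conclusions hold.

### A.2 Building and certifying point masses

**Lemma A.4 (Peaks).** *For each $x\in U_{9r}$, there is $A\succeq0$ with $\sum|A_{ab}|\le Ch^{-2\Lambda-4}$ such that $\nu_A$ is a probability measure and $\int d(f,x)^N\nu_A(df)\le h^{3N/2}$.*

*Proof.* Put $t=h^2$. Let $p$ be the dimension of the space of polynomials of degree less than $N$ on $\mathbb R^D$, and fix distinct points $\xi_0,\dots,\xi_p$ in the unit ball. For each $l$, choose a fine cluster inside $B(x+t\xi_l,2h^3)$. Let $\mu_l$ be the probability measure on its nodes with weights proportional to $w_i$. By counting dimensions, there are $b_0,\dots,b_p$ with $\max|b_l|=1$ such that $\sum b_l\mu_l$ annihilates all these polynomials. Put

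$$\Phi(f)=\sum_lb_l\int e^{-d(f,z)}\mu_l(dz).$$

This is a combination of $p+1$ of the $u_a$, with bounded coefficients.

Since $\sum b_l=0$, we have $|\Phi|\le Ct$ everywhere. For $|f-x|\ge4t$, Taylor's theorem and Equation 6 give $|\Phi(f)|\le Ct^N|f-x|^{1-N}$. Together, these bounds yield

$$\Phi(f)^2d(f,x)^N\le Ct^{N+2}\qquad\text{for all }f\in X.\tag{8}$$

For a lower bound, let $|\cdot|_x$ be the Riemannian norm at $x$. For $|\zeta|\le2$,

$$\Phi(x+t\zeta)=-t\sum_lb_l|\zeta-\xi_l|_x+O(th).$$

Take $l$ with $|b_l|=1$, and consider the second difference of the sum at $\xi_l$ with step $s$. The $l$th term contributes at least $cs$ in absolute value, and the others contribute $O(s^2)$. For a small constant $s$, it follows that $|\Phi|\ge ct$ at one of the three points involved. Since $\Phi$ is $C$-Lipschitz, $|\Phi|\ge ct/2$ on a ball of radius $c't$ around that point. Condition 3 gives $\int\Phi^2dQ\ge ct^{\Lambda+2}$.

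Let $\nu_A=\Phi^2Q/\int\Phi^2dQ$. The bound on $A$ follows. By Equation 8, the $N$th moment is at most $Ct^{N-\Lambda}$, which is at most $h^{3N/2}$ because $N>4\Lambda$. ∎

Now fix points $\zeta_1,\dots,\zeta_p$ in the unit ball of $\mathbb R^D$ on which interpolation by polynomials of degree less than $N$ is unique.

**Lemma A.5 (Extrapolation).** *Let $x\in U_{8r}$, and let $\mu_1,\dots,\mu_p$ be probability measures on $X$ with $\int d(f,x+h\zeta_l)^N\mu_l(df)\le h^{3N/2}$. Then $\int d(f,x)^N\mu_l(df)\le Ch^N$, and there are $c_l$ with $\sum|c_l|\le C$ such that, for all $G$,*

$$\Big|\sum_lc_l\mu_l(G)-G(x)\Big|\le C\Delta\|G\|_x.$$

*Proof.* The first claim is the triangle inequality. The matrix with entries $\int((f-x)/h)^\gamma\mu_l(df)$, $|\gamma|<N$, is within $o(1)$ of the fixed invertible matrix $(\zeta_l^\gamma)$. So bounded coefficients $c_l$ reproduce the value at $x$ of every polynomial of degree less than $N$. On all of $X$, the function $G$ differs from its Taylor polynomial at $x$ by at most $C\|G\|_x|f-x|^N$. Integrate and use $h^N=\Delta$. ∎

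**Lemma A.6 (Certification).** *Let $x_*\in B(o,R)$. Let $\Xi$ be a co-Lipschitz map from $X$ into a Euclidean space of bounded dimension, with $\|\Xi\|_{x_*}\le C$, and let $|\Xi(x_*)-y|=o(1)$. Suppose a signed measure $\nu$ on $X$ satisfies*

$$\int|\Xi-y|^Nd|\nu|\le s,\qquad|\nu((\Xi-y)^\gamma)-\mathbf 1_{\{\gamma=0\}}|\le s\quad\text{for }|\gamma|<N.$$

*Then there is a point $x$ with $d(x,x_*)=o(1)$ such that $|\nu(G)-G(x)|\le Cs\|G\|_{x_*}$ for all $G$. In particular, $|\Xi(x)-y|\le Cs$.*

*Proof.* The differential of $\Xi$ at $x_*$ has a left inverse $\Pi$ of bounded norm. By the inverse function theorem, $\Pi\circ\Xi$ is invertible near $x_*$. So $\pi=(\Pi\circ\Xi)^{-1}\circ\Pi$ is defined on a ball of radius $c$ around $\Xi(x_*)$. It takes values in $B(x_*,r/4)$ and has bounded $C^N$ norm. After shrinking $c$, the co-Lipschitz property ensures that $\pi(\Xi(f))=f$ whenever $f\in X$ and $\Xi(f)$ lies in this ball. Put $x=\pi(y)$.

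Let $g_\gamma$ be the Taylor coefficients of $G\circ\pi$ at $y$, so that $g_0=G(x)$ and $|g_\gamma|\le C\|G\|_{x_*}$. For all $f\in X$,

$$\Big|G(f)-\sum_{|\gamma|<N}g_\gamma(\Xi(f)-y)^\gamma\Big|\le C\|G\|_{x_*}|\Xi(f)-y|^N.$$

This is Taylor's theorem when $|\Xi(f)-y|\le c/2$, and it follows from boundedness otherwise. Integrating against $\nu$ proves the first claim. For the last claim, take $G$ to be a coordinate of $\Xi$. ∎

### A.3 Virtual hyperlinks

The measures in Step 2 are nonnegative and $\lambda_i\le w_i$. Lemma A.4 and Equation 7 therefore give

$$\sup_{x\in U_{9r}}\lambda_i(x)-o(1)\le\tilde w_i\le w_i+o(1).$$

Suppose we compare a number $\lambda_i(x)+o(1)$ with $e^{-r}\tilde w_i$. This test has two properties.

**(T1)** If the number is at most $e^{-r}\tilde w_i$, then $d(x,z_i)\ge r-o(1)$.

**(T2)** If $d(x,z_i)\ge2r$, and $x$ or $z_i$ lies in $U_{7r}$, then the number is at most $e^{-r}\tilde w_i$.

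For (T2), note that $U_{9r}$ contains either $z_i$ or the point reached by moving $2r$ from $x$ toward $z_i$.

Now suppose $y=\Psi(x)+o(1)$, and average these inequalities over a coarse cluster. If $\eta_0\le r/10$, every cluster in $J(y)$ is at distance at least $3r/4$ from $x$. Moreover, $J(y)$ contains every coarse cluster inside a witness ball for $x$. Writing $\Psi_J$ for the coordinates in $J(y)$, we claim that

$$\|\Psi_J\|_x\le C\quad\text{and}\quad\Psi_J\text{ is co-Lipschitz}.\tag{9}$$

The first part follows from Equation 6. For the second, take $f,f'\in X$ and apply Lemma A.2 to the witness ball. On one of the two resulting balls, $d(\cdot,f')-d(\cdot,f)$ has constant sign and magnitude at least $c\,d(f,f')$. For small $\eta_0$, that ball contains a coarse cluster $b$. Hence $|\Psi_b(f)-\Psi_b(f')|\ge c\,d(f,f')$. This constant does not depend on $\eta_0$, and the argument shows that $\Psi$ itself is co-Lipschitz.

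**Proposition A.1.** *For a large enough constant $C_0$, there are points $f_y\in X$, $y\in V$, such that:*

*(i) $\Psi(f_y)=y+o(1)$, and $\nu_y(\lambda_i)=\lambda_i(f_y)+o(1)$ for every $i$;*

*(ii) $\nu_y(\lambda_i)=\lambda_i(f_y)+O(\tau)$ whenever $d(f_y,z_i)\ge2r/3$;*

*(iii) every $x\in U_{8r}$ is within $C\tau$ of some $f_y$.*

*Proof.* Let $y$ be accepted. By Equation 7, the true measures satisfy Equation 3 with $2C_0$ and $2\tau$ in place of $C_0$ and $\tau$. In particular, $\nu_{A_+}(1)\ge\nu_y(1)\ge1/2$. So some $x_*$ in the support of $Q$ has $|\Psi(x_*)-y|\le(4\tau)^{1/N}=o(1)$, and Equation 9 holds at $x_*$. Since $|\nu_y|\le\nu_{A_+}+\nu_{A_-}$, Lemma A.6 applies to $\Psi_J$ and $\nu_y$. It gives a point $f_y$ within $o(1)$ of $x_*$ that satisfies (ii) and $|\Psi_J(f_y)-y_J|\le C\tau$.

Because $\Psi$ is co-Lipschitz, Hölder's inequality and the mass bound give

$$\int d(f,x_*)\,d|\nu_y|\le C\int|\Psi-y|\,d|\nu_y|+o(1)=o(1).$$

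As $\lambda_i$ and $\Psi$ are Lipschitz, this proves (i).

For (iii), choose a grid point $y=\Psi(x)+O(\Delta)$. Let $A_l$ be given by Lemma A.4 at $x+h\zeta_l$, and let $c_l$ be given by Lemma A.5. Set $A_\pm=\sum_l\max(\pm c_l,0)A_l$, which belong to $\mathcal A$. Then $\nu_{A_\pm}(1)\le C$ and $\nu_{A_\pm}(|\Psi-y|^N)\le C\Delta$. For $\gamma$ supported on $J(y)$, Equation 9 and Lemma A.5 give $\nu_A((\Psi-y)^\gamma)=\mathbf 1_{\{\gamma=0\}}+O(\Delta)$. By Equation 7, Equation 3 holds with $Ch\tau$ in place of $\tau$, so $y$ is accepted. Finally, $|\Psi_J(f_y)-\Psi_J(x)|\le C\tau$, and Equation 9 gives $d(f_y,x)\le C\tau$. ∎

By (i) and Equation 7, properties (T1) and (T2) apply to the separation of $y$ and $i$, with $x=f_y$. By (ii),

$$\hat\lambda_{y,i}=\lambda_i(f_y)+O(\delta h^{-\kappa})\qquad\text{whenever }d(f_y,z_i)\ge2r/3.\tag{10}$$

In particular, Equation 10 holds for all separated pairs. Also, all values $\lambda_i(f)$ lie between two positive constants.

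### A.4 Proof of Theorem 1

**Part (a).** Write $d_{ij}=d(z_i,z_j)$. For all $i,j$, Equation 10 and the triangle inequality give

$$L_{ij}\le\log(w_i/w_j)+d_{ij}+O(\delta h^{-\kappa}),\qquad L'_{ij}\le\log(w_iw_j)-d_{ij}+O(\delta h^{-\kappa}).\tag{11}$$

Let $z_i\in U$. Continue the geodesic from $z_j$ through $z_i$ for a further length $3r$, reaching $x\in U_{3r}$. By Condition 1 it remains minimizing, so $d(x,z_j)-d(x,z_i)=d_{ij}$. Some $f_y$ is within $C\tau$ of $x$, and by (T2) this $y$ is separated from $i$ and $j$. So the first inequality in Equation 11 is an equality, up to the stated error. When $z_j\in U$ as well, adding the equalities for $L_{ij}$ and $L_{ji}$ proves the bound on $\hat d_{ij}$.

By Condition 3, some node $j$ has $5r\le d_{ij}\le6r$. Using the midpoint of $z_i$ and $z_j$ as $x$ shows that the second inequality is also an equality for this $j$. Hence $\max_j(L_{ij}+L'_{ij})=2\log w_i+O(\delta h^{-\kappa})$. Equation 5 completes the proof of (a).

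**Part (b).** The density claim is Proposition A.1(iii). We prove the distance bound in four steps.

*Products are estimated at the space-level precision.* We claim that, with high probability, for all fine clusters $S$ and all $l_1,\dots,l_N\in V$,

$$\Big|\frac1{|S|}\sum_{i\in S}\Big\{\prod_k\hat\lambda^{(k)}_{l_k,i}-\prod_k\nu_{l_k}(\lambda_i)\Big\}\Big|\le\tau.\tag{12}$$

The second bound in Equation 7 holds on each new batch, so all factors are bounded. Telescope the difference of products. The $k$th term is

$$\frac1n\sum_i\phi(i)\big\{\hat\lambda^{(k)}_{l_k,i}-\nu_{l_k}(\lambda_i)\big\},\qquad\phi(i)=\frac{n\mathbf 1_{\{i\in S\}}}{|S|}\prod_{j<k}\hat\lambda^{(j)}_{l_j,i}\prod_{j>k}\nu_{l_j}(\lambda_i).$$

The vector $\phi$ and the matrix $A$ defining $\nu_{l_k}$ depend only on earlier batches, and $\|\phi\|_\infty\le Ch^{-3\kappa_0}$. By multilinearity, this term is $\sum_{a,b}A_{ab}$ times the error of $\hat T$ in estimating $\int\lambda_\phi u_au_b\,dQ$. The *first* bound of Lemma A.1 shows that it is at most $C\Delta h^{-9\kappa_0-2\Lambda-5}=Ch\tau$. Since $|V|\le Cn^q$, a union bound proves Equation 12.

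*The map $\Theta$ is a good coordinate system.* Fix $(y,y',i_0)$ as in Step 5. The set $V_0$ has bounded size. By Proposition A.1 and the co-Lipschitz property of $\Psi$, every point of $U_{8r}$ is within $C\eta_0$ of some $f_l$ with $l\in V_0$, where $C$ does not depend on $\eta_0$. We fix $\eta_0$ so that $C\eta_0$ is below the radius in Lemma A.2.

By (T1), $f_{y'}$ and all $f_l$, $l\in I$, are at distance at least $3r/4$ from $z_{i_0}$. Hence $\|\Theta\|_x\le C$ for all $x$ within $o(1)$ of $z_{i_0}$. By (T2), $I$ contains every $l\in V_0$ with $f_l$ in a witness ball for $z_{i_0}$. For any $z,z'\in X$, Lemma A.2 then gives $l_1,l_2\in I$ such that the values of $\log(\Theta_{l_1}/\Theta_{l_2})$ at $z$ and $z'$ differ by at least $c\,d(z,z')$. So $\Theta$ is co-Lipschitz.

By Proposition A.1(i), $\hat\Theta(i)=\Theta(z_i)+o(1)$ for every $i$. Nodes in admissible clusters are therefore within $o(1)$ of $z_{i_0}$. For any node that close to $z_{i_0}$, Equations 10 and 5 improve the estimate to $\hat\Theta(i)=\Theta(z_i)+O(h^2)$. Two facts follow. Admissible clusters lie within $O(h)$ of $z_{i_0}$. Conversely, for large $C_1$, every fine cluster within $3\Lambda h$ of $z_{i_0}$ is admissible.

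For an admissible $S$, let $\rho_S$ be the measure with mass $\lambda_i(f_{y'})^N/|S|$ at each $z_i$, $i\in S$. Since $\Theta_l(z_i)=\lambda_i(f_l)/\lambda_i(f_{y'})$, Equation 12 and Proposition A.1(ii) give

$$\hat\rho_S(\Theta^\gamma)=\rho_S(\Theta^\gamma)+O(\tau),\qquad|\gamma|<N.\tag{13}$$

*Upper bound.* Let $\theta$ be accepted, and put $\nu=\sum c_S\rho_S$. On the support of $\nu$ we have $|\Theta-\theta|\le Ch$, so $\int|\Theta-\theta|^Nd|\nu|\le C\Delta$. By Equations 4 and 13, Lemma A.6 applies with $x_*=z_{i_0}$ and $s=2\tau/h$. It gives a point $z$ with $|\Theta(z)-\theta|\le C\tau/h$. Therefore

$$\log\theta_y\le d(f_{y'},z)-d(f_y,z)+C\tau/h\le d(f_y,f_{y'})+C\tau/h.$$

*Lower bound.* Let $f_y\in U_{3r}$. Continue the geodesic from $f_{y'}$ through $f_y$ for a further length $3r$, reaching $z\in U_{6r}$. Choose a node $i_0$ within $h$ of $z$. By (T2), it is separated from $y$ and $y'$. For each $l\le p$, choose a fine cluster inside $B(z+h\zeta_l,2h^3)$. These clusters are admissible, and their measures $\rho_S$ have total mass between two positive constants.

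Take a grid point $\theta=\Theta(z)+O(\Delta)$, and apply Lemma A.5 to the normalized measures $\rho_S$. Together with Equation 13, this shows that Equation 4 holds with error $O(\tau)$, provided $C_1$ is large. So $\theta$ is accepted, and $\log\theta_y=d(f_y,f_{y'})+O(\Delta)$.

The two bounds give $|\hat d(y,y')-d(f_y,f_{y'})|\le C\tau/h$. Equation 5 completes the proof of (b).

**Part (c).** Put $\tau'=\tau/h$ and let $z_i\in U$. Let $y_0$ maximize $\hat\lambda_{y,i}$. By Proposition A.1, $d(f_{y_0},z_i)=o(1)$. Let $W=\{y:\hat d(y_0,y)\le r\}$. By (b), the points $f_y$, $y\in W$, lie in $U_{2r}$ and are $C\tau'$-dense in $B(f_{y_0},r/2)$.

Take a maximal subset of $W$ whose estimated pairwise distances are at least $\sqrt{\tau'}$. Its size $k$ lies between $c\tau'^{-D/2}$ and $C\tau'^{-D/2}$. So the integer $\hat D_i$ nearest to $2\log k/\log(1/\tau')$ equals $D$.

Now assume the curvature is the constant $-K$ on $B(z_i,r)$. The bounds on $d^2$ imply $|K|\le C$. Fix a small constant $a>0$, so that $B(z_i,10a)$ is isometric to a ball in the model space. Find $y_1,y_2,y_3$ with $\hat d(y_0,y_k)\le2a$ and with estimated mutual distances within $C\tau'$ of $a$. They exist by density. The points $f_{y_k}$ are within $O(\tau')$ of the vertices of an equilateral triangle of side $a$.

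By (b), $\min_{y\in V}\max_k\hat d(y_k,y)$ is within $O(\tau')$ of the radius $R_K$ of the smallest ball containing that triangle. By convexity and symmetry, $R_K$ is the circumradius. The law of sines gives

$$\sinh(\sqrt K R_K)=\tfrac2{\sqrt3}\sinh(\sqrt Ka/2),$$

understood by analytic continuation for $K\le0$. Thus $R_K/a$ is an analytic function of $Ka^2$, with

$$R_K=\frac a{\sqrt3}\Big(1-\frac{Ka^2}{72}+O(K^2a^4)\Big).$$

For small $a$, the map $K\mapsto R_K$ has a Lipschitz inverse on $|K|\le C$. Inverting it gives $|\hat K_i-K|\le C\tau'$.

**Running time and hyperlink sizes.** Each grid has at most $n^C$ points, because $\Delta\ge1/n$ and the grids have bounded dimension. Each remaining optimization is a linear or semidefinite program of polynomial size with a bounded feasible set. Acceptance was proved with slack, and its consequences survive a doubling of the tolerances. It therefore suffices to solve these programs to accuracy $n^{-C}$, which takes polynomial time. Every call to $\hat T$ has between $2$ and $N+2$ arguments. ∎

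### A.5 Proof of Corollary 1

Let $\hat K$ and $y_1,y_2,y_3$ come from part (c) at the known node. On the unit hyperboloid, place an equilateral triangle of side $a\sqrt{\hat K}$. Up to one isometry and an error $O(\tau')$, its vertices are the $f_{y_k}$. They form a basis of $\mathbb R^3$ with bounded condition number. The Lorentz inner product of $f_y$ with $f_{y_k}$ is $-\cosh(\sqrt Kd(f_{y_k},f_y))$, which part (b) determines up to $O(\tau')$. Solving a linear system and projecting to the hyperboloid gives points $\hat f_y$ with error $O(\tau')$, for all $y\in V$.

For each node $i$, minimize

$$\max_{y\text{ separated from }i}\big|\alpha-d_{\hat K}(\hat f_y,z)-\log(\hat\lambda_{y,i}/n)\big|,$$

where $d_{\hat K}$ is the distance at curvature $-\hat K$. The minimum is over a grid of mesh $\delta$ in a bounded set of pairs $(z,\alpha+\log n)$ that contains the truth. By Equations 10 and 5, the minimum is $O(\delta^{1-\varepsilon})$.

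After alignment, $d(f_y,\hat z_i)-d(f_y,z_i)=\hat\alpha_i-\alpha_i+O(\delta^{1-\varepsilon})$ for all separated $y$. By (T2), the corresponding $f_y$ are $C\tau$-dense in a witness ball for $z_i$. Lemma A.2, which holds on any bounded region of the hyperbolic plane, gives $d(\hat z_i,z_i)=O(\delta^{1-\varepsilon})$. The bound on $\hat\alpha_i$ follows. ∎

### A.6 Proof of Theorem 2

Start with $K=1$, $\alpha_i=-\log n$, and $P$ uniform on $B(o,1)$. Take $U=B(o,1/2)$, $r=1/30$ and $R=2$. Put $z_1=o$. Spread the other nodes over $B(o,1)$ so that every ball of radius $t\in[n^{-1/3},1]$ centered in $B(o,1)$ contains at least $ct^2n$ of them. For large $\Lambda$, Conditions 1–3 hold, and they continue to hold under the perturbations below.

Suppose a perturbation keeps $P$ and changes the logit of node $i$ by at most $s_i\le1$. All inclusion probabilities are $O(1/n)$. Revealing $F$ can only increase the Kullback–Leibler divergence, so the divergence between the two samples is at most $C(m/n)\sum_is_i^2$.

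For curvature, keep all points on the hyperboloid and take $K=1+c/\sqrt m$. Then every $s_i\le Cc/\sqrt m$, and the divergence is at most $1/2$ for small $c$. The total variation distance is at most $1/2$, so every test between the two models errs with probability at least $1/4$ under one of them.

For distances, at least $c'n$ nodes lie at distance between $1/8$ and $1/4$ from $o$. Form one model for each by moving that node radially outward by $s=c\sqrt{n\log n/m}$. The distance matrices on $U$ of any two of these models differ by at least $s$ in some entry. Each model has divergence at most $Cc^2\log n$ from the starting model. For small $c$, Fano's inequality shows that every estimator has error at least $s/2$ with probability at least $1/4$ under one of them. ∎

### A.7 Proof of Proposition 1

Let $q_e(f)=\mathbb P(E=e\mid F=f)$. We first show that the $2^n$ functions $q_e$ are linearly independent on every open set. Up to a common positive factor and constants, they are the functions $\exp\{-\sum_{i\in e}d(f,z_i)\}$. These are continuous, and they are real analytic on the complement of the nodes, which is connected. So a linear relation on an open set holds everywhere.

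Write the relation as $G_0+e^{-d(\cdot,z_n)}G_1=0$, where $G_0$ and $G_1$ involve only the first $n-1$ nodes and are analytic near $z_n$. Along a unit-speed geodesic through $z_n$, it reads $G_0(s)+e^{-|s|}G_1(s)=0$. Analytic continuation from $s>0$ gives $G_0(s)+e^{-s}G_1(s)=0$ for small $s<0$ as well. Subtracting shows that $G_1(s)=0$ there. Hence $G_1$ and $G_0$ vanish near $z_n$, and induction on $n$ proves independence.

Let $q'_e$ correspond to the nearby parameters. The matrix $\mathbf G=(\int q'_eq'_{e'}dP)_{e,e'}$ is invertible at the original parameters, so it has a bounded inverse nearby. Solve $\mathbf Gb=(\int(q_e-q'_e)dP)_e$. The solution $b$ tends to zero as the parameters approach the original ones. So $P'=(1+\sum_eb_eq'_e)P$ lies between $P/2$ and $2P$, and $\int q'_edP'=\int q_edP$ for every $e$. Summing over $e$ shows that $P'$ has total mass one. ∎
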